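# BlockRec: Polynomial-Time Two-Sided Fairness for Every Producer under Position Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform shows $k$ of its $n$ products to each of $m$ customers. The FairRec theorem of Patro et al. (WWW 2020) asserts that a polynomial-time algorithm makes the lists envy-free up to one item (EF1) and gives $n-k$ producers their maximin share (MMS) of exposure. It assumes that all positions of a list receive equal attention. We give a polynomial-time guarantee for *every* producer under *arbitrary* position bias. For each fixed $\varepsilon>0$, our algorithm *BlockRec* returns EF1 lists in which every producer receives a $1-\varepsilon$ fraction of an equal share of exposure, up to one impression. Every producer also receives at least $(1-\varepsilon)/2$ of its MMS. Some loss is unavoidable: under position bias, exact MMS can force envy that survives the deletion of any $k/4-1$ products.

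**Keywords:** Fair Recommendation, Position Bias, Maximin Share, Envy-Freeness, Approximation Schemes

## 1 Introduction

A recommender system on a two-sided platform decides both what customers see and how much exposure producers receive. Patro, Biswas, Ganguly, Gummadi and Chakraborty [18] treated this as a problem of fair allocation. Their main theorem states that, for $k<n\le mk$, the algorithm FairRec computes EF1 lists of exactly $k$ products in polynomial time. It further states that every producer is shown at least once, and that at least $n-k$ producers are shown $\lfloor mk/n\rfloor$ times.

Three difficulties remain. First, up to $k$ producers are promised only one impression, however large their share. Second, all positions count equally, and the authors leave position bias as future work. Third, the round-robin procedure in FairRec can violate EF1. Payan and Zick [19, Table 1] exhibit a failure with four agents, six items, two copies of each item and bundles of size three, which is a FairRec input. We therefore use none of the proofs in [18].

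We address all three difficulties in polynomial time. Let the positions carry weights $w_1\ge\dots\ge w_k>0$ with sum $W$. Our main result (Theorem 7.4) is an algorithm that runs in time $2^{O(\varepsilon^{-4})}$ times a polynomial in the input size. It returns EF1 lists in which the exposure of every producer $p$ satisfies

$$E_p>(1-\varepsilon)\frac{mW}{n}-w_1\qquad\text{and}\qquad E_p\ge\frac{1-\varepsilon}{2}\,\mathrm{MMS}.$$

The first bound is strong when a share consists of many impressions. The second remains meaningful when one top impression is worth more than an entire share.

**Contributions:**

1. We prove these guarantees for all producers and all position weights (§5–§7). Each customer may have her own attention curve.
2. Under uniform attention, every producer receives $\lfloor\alpha mk/n\rfloor$ impressions in polynomial time, for any fixed $\alpha<1$ and even for some $\alpha=1-o(1)$ (Corollary 7.5). For fixed $\alpha<1$, this solves the constraint problem posed in the journal version of FairRec [6, §5.3].
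3. We show that exact MMS is incompatible with EF1 under position bias, with envy linear in $k$ (§4).
4. We prove the statement of the FairRec theorem with a different algorithm, and extend it to position bias (Proposition 7.6).

We do not obtain exact MMS for all producers in polynomial time under uniform attention.

## 2 Background and Related Work

**Fairness in Two-Sided Platforms:** The closest works are FairRec [18] and its journal version [6]. The latter introduces the parameter $\alpha$ and sharpens the count of satisfied producers, but retains round robin and uniform attention. Payan and Zick [19] repair EF1 by forbidding certain picks. Their bundles may be incomplete, and their items have no lower quotas. Position-weighted exposure is studied in [4, 10, 20], where fairness concerns expected or amortized exposure. We require one deterministic list per customer.

**Fair Allocation of Goods:** Biswas and Barman [5] compute EF1 allocations under category constraints. They process one category at a time and eliminate envy cycles [15] between categories. We use their scheme to assemble our blocks. It does not by itself control both the length of a list and the repetition of products.

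For goods with copies [12], Cookson, Ebadian and Shah [9] obtain $\frac12$-EF1 with Pareto optimality. With balanced bundles as well, they obtain lotteries that are ex-post proportional up to one good. Budish [8] and Nguyen, Teytelboym and Vardi [16] obtain EF1 from market equilibria, with supply errors that grow with the bundle size.

**Techniques:** Our treatment of small blocks follows the pattern of [8, 16], a fixed point followed by rounding. We use deadlines in place of prices, in the spirit of the eating times of probabilistic serial [7], together with Edmonds' greedy rule [11]. The rounding adapts the constraint-dropping method of [2, 14, 17]. Setting aside large items to obtain half of a share is a standard device [1, 3].

## 3 Preliminaries

### 3.1 Notations

Let $U$ be the set of $m$ customers and $P$ the set of $n$ products, with $k<n\le mk$. As in [18], each producer owns one product. A *recommendation* gives each customer $u$ a list $R_u$ of $k$ distinct products.

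It is convenient to extend lists to orderings of all $n$ products. Positions after the $k$-th are not shown, and they have zero weight and zero attention. All input numbers are rational.

### 3.2 Customer Utility

Customer $u$ has relevance scores $V_u(p)\ge0$ and attention $\gamma_{u,1}\ge\dots\ge\gamma_{u,k}\ge0$. Her utility for a list $R$ is

$$\phi_u(R)=\sum_j\gamma_{u,j}V_u(R(j)).$$

Deleting a product leaves its position empty. A recommendation is **EF1** if, for all customers $u,v$, there is a position $j$ with

$$\phi_u(R_u)\ge\phi_u(R_v)-\gamma_{u,j}V_u(R_v(j)).$$

### 3.3 Producer Exposure

An impression in position $j$ is worth $w_j$, where $w_1\ge\dots\ge w_k>0$ and $W=\sum_jw_j$. The exposure $E_p$ is the total worth of the impressions of $p$. The maximin share $\mathrm{MMS}$ is the maximum of $\min_pE_p$ over all recommendations. Thus $0<\mathrm{MMS}\le mW/n$.

*Uniform attention* is the case $w_j=\gamma_{u,j}=1$ for $j\le k$. This is the model of [18], and there $\mathrm{MMS}=\lfloor mk/n\rfloor$.

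## 4 Need for Approximation under Position Bias

With unequal weights, the requirement of exact MMS can almost determine the lists.

**Theorem 4.1.** *For every $r\ge1$ there is an instance with $k=4r$, $n=k+1$, binary relevance and $\gamma_{u,j}=w_j$ with the following property. In every recommendation that gives all producers their MMS, some customer envies another even after any $r-1$ products are deleted from the envied list.*

*Proof.* In this proof the positions are not indexed in order of weight. Sorting them afterwards changes nothing.

*The instance.* Let $\eta=2^{-n}/k^2$, let $q>2^n$ be a sufficiently large prime, and put $m=2q$. We will choose integers

$$(1+\eta)q>b_1>\dots>b_{k-1}>b_k=q.$$

Write $\bar b_j=m-b_j$, and define

$$z_1=1,\qquad z_{j+1}=1-\frac{\bar b_j}{b_j}z_j\quad(j\le k-2),\qquad z_k=1-\frac{\bar b_{k-1}}{2b_{k-1}}z_{k-1},\qquad w_j=\frac{z_j}{b_j}.$$

Then $0<z_j\le1$ for all $j$.

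Divide $(q,(1+\eta)q)$ into $k-1$ equal intervals. Choose $b_1,\dots,b_{k-1}$ successively, one from each interval, starting at the top. Take $b_1,\dots,b_{k-2}$ to be primes and $b_{k-1}$ to be twice a prime.

The positive integer $z_jb_1\cdots b_{j-1}$ is at most $(2q)^k$, so it has fewer than $2k$ prime factors above $q/2$. For large $q$, the prime number theorem therefore lets us choose $b_j$ so that its odd prime factor does not divide this integer.

Two further primes need checking. Modulo $2$, we have $z_j\equiv j$ for $j\le k-1$, so $z_{k-1}\equiv1$. Modulo $q$, we have $\bar b_j\equiv-b_j$, so $z_j\equiv j$ for $j<k$ and $2z_k\equiv k+1\not\equiv0$.

The $b_j$ are thus squarefree and pairwise coprime. The numerator and denominator of $z_j$ are coprime to $b_j$, and so are the denominators of $w_1,\dots,w_{j-1}$. Consequently, for integers $N_1,\dots,N_j$,

$$\sum_{i\le j}N_iw_i\in\mathbb Z\quad\Longrightarrow\quad b_j\mid N_j.\tag{1}$$

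Finally, for each $S\subseteq P$, give at least $\lfloor m/2^n\rfloor\ge\eta q$ customers the relevance function $\mathbf 1_S$.

*The maximin share.* The *profile* of a product is the vector counting its impressions in each position. With $\mathbf e_j$ denoting unit vectors, consider

$$\rho_1=b_1\mathbf e_1,\qquad\rho_j=\bar b_{j-1}\mathbf e_{j-1}+b_j\mathbf e_j\quad(1<j<k),\qquad\rho_k=\tfrac12\bar b_{k-1}\mathbf e_{k-1}+q\mathbf e_k.$$

Each has exposure $1$ and at most $m$ impressions. Moreover,

$$\rho_1+\dots+\rho_{k-1}+2\rho_k=(m,\dots,m).$$

These $n$ profiles define a bipartite multigraph between products and positions, of maximum degree $m$. By König's edge-colouring theorem it splits into $m$ matchings, each of which is a list. Hence $\mathrm{MMS}=mW/n=1$, and every MMS recommendation gives each product exposure exactly $1$.

*Rigidity.* Let $N$ be a profile of exposure $1$, with last nonzero entry $N_j$. By (1), $N_j=b_j$, unless $j=k$ and $N=m\mathbf e_k$. That exception would give $2z_k=1$, contradicting $2z_k\equiv k+1\pmod q$.

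If $j>1$, apply (1) to $N-\rho_j$. The entries of $N$ and $\rho_j$ in position $j-1$ are congruent modulo $b_{j-1}>q$. Both lie in $[0,q]$, so they are equal. Since all weights are positive, $N=\rho_j$.

Say that a product with profile $\rho_j$ has *type* $j$. The $\rho_j$ are linearly independent, so there is one product of each type $j<k$ and there are two of type $k$.

Position $j<k$ always holds type $j$ or $j+1$, and a list cannot repeat a product. Every list therefore has a *switch point* $i\in\{0,\dots,k-1\}$: positions $j\le i$ hold type $j$, and positions $i<j<k$ hold type $j+1$. Exactly $b_j$ lists have switch point at least $j$. It follows that some list $R_v$ has switch point $2r$, and that fewer than $\eta q$ lists have a switch point outside $\{0,k-1\}$.

*Envy.* Let $S$ consist of the $2r$ products in the odd positions of $R_v$. Of these, $r$ have odd type and $r$ have even type. Some customer $u$ with $V_u=\mathbf 1_S$ has switch point $0$ or $k-1$. The types in her odd positions all have the same parity, so at most $r$ of those positions hold members of $S$.

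Since $1-2\eta\le\bar b_j/b_j\le1$, induction gives

- $1-k\eta\le qw_j\le1$ for odd $j$;
- $qw_j\le k\eta$ for even $j<k$;
- $qw_k\le\frac12+k\eta$.

Thus $q\phi_u(R_u)\le r+\frac12+k^2\eta/2$. After any $r-1$ deletions, $q$ times her value for $R_v$ is at least $(r+1)(1-k\eta)\ge r+1-k^2\eta/2$. This is larger, because $k^2\eta<\frac12$. ∎

Taking $r=2$ shows that there is an absolute constant $c<1$ for which EF1 and $c\cdot\mathrm{MMS}$ cannot always be achieved together.

## 5 Fair Recommendation Block by Block

### 5.1 Blocks and Heads

A *block* consists of $N$ positions and a set $Q$ of $N$ products. Every list will fill those positions with those products. If the blocks partition both the $n$ positions and the $n$ products, then list lengths are correct and no product is repeated.

Inside a block, number the positions from the top. Write $\omega_1\ge\dots\ge\omega_N$ for their weights, put $\omega_j=0$ for $j>N$, and let $\Omega=\sum_j\omega_j$.

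Each block is processed with the customers numbered $1,\dots,m$ in an order supplied from outside. Every customer ranks $Q$ by relevance, with ties broken in a fixed way. A *top set* of $u$ is an initial segment of her ranking.

Each customer $u$ receives a *head* $H_u\subseteq Q$, and all heads have the same size $h\ge1$. She fills the block with $H_u$ in her order of preference, followed by $Q\setminus H_u$ in her order of preference. The heads are **ordered** if, for all $u\ne v$ and every top set $S$ of $u$,

$$|H_v\cap S|\le|H_u\cap S|+\mathbf 1[v<u].\tag{2}$$

### 5.2 Choosing Heads by Deadlines

Suppose $\Omega>0$, and let $h$ be the largest index with $\omega_h\ge\Omega/N$. The equal share $e=m\Omega/N$ then satisfies

$$m\omega_{h+1}\le e\le m\omega_h.$$

Give customer $u$ a *clock* $c_u:[0,h]\to[0,h]$, defined for integers $0\le j<h$ and $s\in[0,1]$ by

$$c_u(j+s)=j+\min\{1,\max\{0,ms-u+1\}\}.$$

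The clocks are continuous and nondecreasing, and they advance one at a time in round-robin order. Hence, for $u\ne v$,

$$\lceil c_v(\tau)\rceil\le\lfloor c_u(\tau)\rfloor+\mathbf 1[v<u].\tag{3}$$

Given *deadlines* $d\in[0,h]^Q$, let $T_\tau=\{p:d_p\le\tau\}$. Informally, the head of $u$ may contain at most $c_u(\tau)$ products from $T_\tau$. Define

$$f_u(S)=\min_{\tau\in[0,h]}\big(c_u(\tau)+|S\setminus T_\tau|\big)=\min_{T\subseteq S}\Big(\max_{p\in T}c_u(d_p)+|S\setminus T|\Big),\tag{4}$$

where the maximum over the empty set is $0$.

Let $p_1,\dots,p_N$ be the ranking of $u$, and let $S_r=\{p_1,\dots,p_r\}$. Her *greedy vector* is

$$x_u(p_r)=f_u(S_r)-f_u(S_{r-1}).$$

For a vector $z$, write $z(X)=\sum_{p\in X}z(p)$. We identify sets with their indicator vectors. If all deadlines are multiples of $1/m$, then all $c_u(d_p)$ are integers, and the greedy vectors are sets.

## 6 BlockRec: An Algorithm for Every Producer

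We use three routines to choose the heads in a block.

**Quota.** The products have positive integer quotas summing to $m$. In order, each customer takes her favourite product with unused quota as her one-element head. A block with one position uses this routine with quota $m$.

**Star$(\theta)$.** Heads again have one element. Each product $p$ starts with *credit* $\sum_u\omega_{r_u(p)+1}$, where $r_u(p)$ is its rank for $u$. A product is *open* while its credit is at most $m\theta-\omega_1$.

In order, each customer $u$ takes her favourite open product $p$, and its credit rises by $\omega_1-\omega_{r_u(p)+1}$. Once nothing is open, all remaining customers take the most recently chosen product. If nothing was ever open, they all take one fixed product.

**Grid$(\delta)$.** Let $h$ be as in §5.2, and put $s=\max\{1,\lfloor\delta m/N^2\rfloor\}$. Divide the customers into consecutive groups of size $s$, the last possibly smaller. For each round $0\le j<h$ and each group $\{u+1,\dots,u'\}$, form the interval $[j+u/m,\ j+u'/m]$.

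Try every deadline vector whose entries are right endpoints of these intervals, and compute the greedy sets. If $\delta m<N^2$, also try every way of replacing the sets of at most $N$ customers. Among the resulting ordered systems of heads of size $h$, return one with the largest minimum exposure.

The next procedure divides a set of positions into blocks. Products are distributed among these blocks arbitrarily, in the appropriate numbers.

> **Algorithm 1: Split$(J,\varepsilon)$**
>
> **Input:** a set $J$ of positions with average weight $\bar w>0$.
>
> 1. Put $\theta=(1-\varepsilon)\bar w$, $\theta'=(1-\varepsilon/2)\bar w$ and $K=\lceil2/\varepsilon\rceil$. Call a position *light* if its weight is below $\theta$, and *heavy* if its weight is at least $\theta'$.
> 2. To *extend* a set, add unused light positions in nonincreasing order of weight, stopping when none remains or the next would bring the average below $\theta'$.
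> 3. While unused heavy and unused light positions both remain:
>    - Extend the largest unused heavy position. If the result has at least $K$ positions, make it a Star$(\theta)$ block.
>    - Otherwise discard that attempt. Extend the $K$ largest unused heavy positions, or all of them if fewer remain. Make the result a Grid$(\varepsilon/2)$ block.
> 4. Make each unused position a block by itself.

A *plan* is a partition of all positions and products into blocks, with a routine for each block. The main algorithm tries at most $k+1$ plans.

> **Algorithm 2: BlockRec$(\varepsilon)$**
>
> 1. Put $L^*=\lceil n/m\rceil\le k$. For each $L=0,\dots,L^*-1$, form *plan $L$* as follows, with $n'=n-mL$.
>    - Apply Split to the positions $L+1,\dots,L+n'$.
>    - Make each of the positions $1,\dots,L$ the top of a Quota block with $m$ products, each of quota $1$. Complete these blocks with the $(m-1)L$ positions after $L+n'$.
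> 2. Form *plan $L^*$* from $L^*$ Quota blocks with top positions $1,\dots,L^*$, each containing between $1$ and $m$ products.
> 3. For each plan, start with empty lists and process its blocks one at a time:
>    - While the envy graph has a cycle, give each customer on the cycle the partial list that she envies along it.
>    - Number the customers so that $u<v$ whenever $u$ envies $v$.
>    - Run the block's routine and fill its positions.
> 4. Return the resulting recommendation with the largest minimum exposure.

## 7 Theoretical Guarantees

Propositions 7.1–7.3 describe what happens inside a block. Theorem 7.4 then gives the guarantees of BlockRec.

**Proposition 7.1.** *Suppose the heads in a block are ordered. Counting only the positions of this block:*

- *$(P_1)$ if $u<v$, then $u$ does not envy $v$;*
- *$(P_2)$ if $v<u$, then $u$ does not envy $v$ after one product is deleted.*

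*Proof.* If $u<v$, put $H=H_v$. Otherwise delete $u$'s favourite product of $H_v$, and let $H$ be the rest of that head. By (2), in both cases $|H\cap S|\le|H_u\cap S|$ for every top set $S$ of $u$.

Fix such an $S$ and a cutoff $t\le N$. Define the nondecreasing function

$$G(a)=\begin{cases}\min\{a,t\},&t\le h,\\ \min\{|S|,a+t-h\},&t>h.\end{cases}$$

The first $t$ block positions of $u$ contain exactly $G(|H_u\cap S|)$ members of $S$. Those of $v$, after the deletion, contain at most $G(|H\cap S|)$.

Attention is nonnegative and nonincreasing along the positions, and so is relevance along $u$'s ranking. Summation by parts in both variables expresses her utility as a nonnegative combination of these counts. Both claims follow. ∎

The next proposition shows that the search in Grid has something to find. For $z\in[0,1]^Q$, define the *cell* $C_u(z)$ to be the set of vectors $z'$ such that

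$$\lfloor z(X)\rfloor\le z'(X)\le\lceil z(X)\rceil$$

whenever $X$ is a singleton or a top set of $u$.

We also extend exposure to fractional heads. Let $F(t)=\int_0^t\omega_{\lceil s\rceil}\,ds$. For $z\in[0,1]^Q$ with $z(Q)\le h$, put

$$a_r=z(S_r),\qquad\Phi_r=F(a_r)+F(h+r-a_r)-F(h),\qquad y_u(z,p_r)=\Phi_r-\Phi_{r-1}.$$

If $z$ is a head, then $y_u(z,p)$ is the weight of the position that $p$ occupies. In general, $y_u(z,p)$ is the sum of two increments of $F$: one of length $z(p)$ inside $[0,h]$, and one of length $1-z(p)$ beyond $h$. Hence $0\le y_u(z,p)\le\omega_1$, and

$$z(p)=0\ \Rightarrow\ y_u(z,p)\le\omega_{h+1},\qquad z(p)=1\ \Rightarrow\ y_u(z,p)\ge\omega_h.\tag{5}$$

Telescoping gives

$$\sum_py_u(z,p)=\Omega+F(z(Q))-F(h).\tag{6}$$

Since $\omega_h>0$, this equals $\Omega$ if $z(Q)=h$ and is smaller otherwise.

**Proposition 7.2.** *In the setting of §5.2, the following hold.*

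- *$(D_1)$ For any deadlines with $x_u(Q)=h$ for all $u$, any choice of sets $H_u\in C_u(x_u)$ is an ordered system of heads.*
- *$(D_2)$ There are deadlines $d^*$ with $x_u(Q)=h$ for all $u$ and $\sum_uy_u(x_u,p)=e$ for all $p$.*
- *$(D_3)$ For $d^*$, there are sets $H_u\in C_u(x_u)$ that give every product exposure greater than $e-\omega_1$.*

*Proof.* By the first formula in (4), adding one product to $S$ raises $f_u(S)$ by between $0$ and $1$, and $f_u\le h$. By the second, $f_u$ is continuous in $d$.

The function $f_u$ is also submodular. Indeed, $T\mapsto\max_{p\in T}c_u(d_p)$ is submodular, and the union and intersection of minimizers for $S$ and $S'$ are candidates for $S\cup S'$ and $S\cap S'$. The greedy vector of a submodular function with $f_u(\emptyset)=0$ satisfies $x_u(S)\le f_u(S)$ for every $S$ [11], with equality on top sets. In particular, $x_u\in[0,1]^Q$ and $x_u(T_\tau)\le c_u(\tau)$.

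If $\tau$ attains $f_u(S)$ for a top set $S$, then

$$x_u(S)\le x_u(T_\tau)+|S\setminus T_\tau|\le c_u(\tau)+|S\setminus T_\tau|=x_u(S).$$

Equality holds throughout, so

$$x_u=1\text{ on }S\setminus T_\tau,\qquad x_u=0\text{ on }T_\tau\setminus S.\tag{7}$$

*Proof of $(D_1)$.* Each $H_u$ has size $h$, because $Q$ is a top set.

Suppose $x_u(p_r)$ is fractional, and apply (7) to $S_r$. It shows that $p_r\in T_\tau$, while every later product with a positive coordinate lies outside $T_\tau$. Thus the fractional products of $u$ have increasing deadlines along her ranking.

For any $\tau$, the fractional products in $T_\tau$ are therefore exactly those in some top set $S'$. Since $H_u$ agrees with $x_u$ on integral coordinates,

$$|H_u\cap T_\tau|-x_u(T_\tau)=|H_u\cap S'|-x_u(S')<1.$$

Hence $|H_u\cap T_\tau|\le\lceil c_u(\tau)\rceil$ for all $u$ and $\tau$.

Now let $S$ be a top set of $u$, and let $\tau$ attain $f_u(S)$. By (3),

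$$|H_v\cap S|\le\lceil c_v(\tau)\rceil+|S\setminus T_\tau|\le\lfloor x_u(S)\rfloor+\mathbf 1[v<u]\le|H_u\cap S|+\mathbf 1[v<u].$$

*Proof of $(D_2)$.* Write $Y_p=\sum_uy_u(x_u,p)$, which is continuous in $d$. By Brouwer's theorem, the map

$$d_p\longmapsto\min\{h,\max\{0,d_p+e-Y_p\}\}\qquad(p\in Q)$$

has a fixed point $d^*$. There, $Y_p>e$ implies $d^*_p=0$, and $Y_p<e$ implies $d^*_p=h$. If $d_p^*=0$, then every $x_u(p)$ is zero, and (5) gives $Y_p\le e$. Therefore $Y_p\le e$ for all $p$.

Suppose that $f_u(Q)<h$ for some $u$, attained at $\tau$. Then $\tau<h$. For every $v$,

$$c_v(\tau)+|Q\setminus T_\tau|\le\lfloor c_u(\tau)\rfloor+1+|Q\setminus T_\tau|\le h.$$

So every $f_v(Q)$ has a minimizer smaller than $h$: take any minimizer if $f_v(Q)<h$, and take $\tau$ otherwise. By (7), every product with deadline $h$ has $x_v(p)=1$ for all $v$. By (5), it has $Y_p\ge e$.

Thus $Y_p\ge e$ for all $p$, and $\sum_pY_p\ge m\Omega$. This contradicts (6), since $x_u(Q)<h$. Hence $x_u(Q)=h$ for all $u$. Now (6) gives $\sum_pY_p=Ne$, so every $Y_p$ equals $e$.

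*Proof of $(D_3)$.* We first bound the exposure that can be lost inside one cell. Let $z\in[0,1]^Q$ have $z(Q)=h$. A *run* is a maximal interval $[i,i']$ of indices such that every $a_r$ in it is fractional and $z(p_r)\in\{0,1\}$ for $i<r\le i'$.

A point of $C_u(z)$ has prefix sums $\lfloor a_r\rfloor+s_r$. Here $s_r\in[0,1]$ is constant along each run and zero outside the runs. Conversely, the prefix sums of $z$ on different runs can be perturbed independently within the cell, because $z(p_i)$ and $z(p_{i'+1})$ are fractional. So the dimension of the cell is the number of runs, and $z$ lies in its relative interior.

The function $F$ is affine between consecutive integers, so $y_u$ is affine on the cell. For $r$ in a run, put

$$\alpha_r=\omega_{\lceil a_r\rceil},\qquad\beta_r=\omega_{h+\lceil r-a_r\rceil},\qquad g_r=\alpha_r-\beta_r,$$

and put $g_r=0$ otherwise. Both $\alpha_r$ and $\beta_r$ are nonincreasing in $r$, and $\alpha_r\ge\beta_r\ge0$. On the cell, the exposure of $p_r$ is

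$$y^0_r+g_rs_r-g_{r-1}s_{r-1},$$

where the constants $y^0_r$ sum to $\Omega$. The variable part is bounded below by

- $-(\alpha_{r-1}-\alpha_r)$, if $r-1$ and $r$ lie in the same run;
- $-\alpha_{r-1}$, if $r-1$ ends a run;
- $0$, otherwise.

For a run $[i,i']$, these bounds sum to $-\alpha_i\ge-\omega_1$. Together with (6), this gives

$$\sum_p\Big(y_u(z,p)-\min_{z'\in C_u(z)}y_u(z',p)\Big)\le\omega_1\dim C_u(z).\tag{8}$$

We now round. Start with $z_u=x_u$ and call every product *active*. Let $C=\prod_uC_u(z_u)$ and $D=\dim C$. Regard $Y_p=\sum_uy_u(z_u,p)$ as an affine function on $C$, and let $\lambda_p$ be its current value minus its minimum on $C$. We keep $Y_p=e$ for active products, and $C$ only shrinks.

If an active product has $\lambda_p<\omega_1$, deactivate it. Its exposure will remain greater than $e-\omega_1$.

Suppose no product can be deactivated and $D>0$. By (8), at most $D$ products are active. We claim that some nonzero direction in $C$ preserves all active exposures.

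This is clear if fewer than $D$ are active. If exactly $D$ are active, then (8) forces $\lambda_p=0$ for every inactive product. Its exposure is minimized at a relative interior point, so it is constant on $C$. Total exposure is constant as well. The $D$ active equations are therefore dependent, which proves the claim.

Move in that direction to the boundary of $C$, and recompute the cells. At least one more singleton or top set has an integral sum, so $D$ decreases. Eventually $D=0$, and the $z_u$ are the required sets. ∎

**Proposition 7.3.** *Each of the three routines returns ordered heads. Moreover:*

- *$(R_1)$ If $N\ge2$, $\omega_1>0$, $\omega_2\le\theta$ and $\Omega-\omega_2\ge N\theta$, then Star$(\theta)$ gives every product exposure greater than $m\theta-\omega_1$.*
- *$(R_2)$ For $0<\delta<1$, Grid$(\delta)$ gives every product exposure greater than $(1-\delta)m\Omega/N-\omega_1$. It examines $2^{O(N^2+N\log(1/\delta))}$ systems of heads.*

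*Proof.* In Quota and Star, the head of a later customer was either available to an earlier customer or equal to that customer's head. Since heads have one element, this gives (2). Grid tests (2) directly, and we show below that it finds a system passing the test.

For $(R_1)$, a product of rank $r$ that is not the head occupies position $r$ or $r+1$ of the block. Credit is therefore a lower bound on final exposure. Initial credits are at most $m\omega_2\le m\theta$. Only open products gain credit, at most $\omega_1$ at a time, so no credit ever exceeds $m\theta$.

Suppose a product is still open at the end. Then the total credit is less than $Nm\theta$. On the other hand, the initial credits sum to $m(\Omega-\omega_1)$, and each customer added at least $\omega_1-\omega_2$. The total is thus at least $m(\Omega-\omega_2)\ge Nm\theta$, a contradiction.

For $(R_2)$, round each entry of $d^*$ up to the right endpoint of a grid interval containing it. Within an interval, only the clocks of one group move. By the second formula in (4), the greedy vectors of at most $Ns$ customers change. Raising deadlines cannot decrease $f_u(Q)$, so all new greedy vectors are sets of size $h$.

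If $\delta m\ge N^2$, use these sets. They are ordered by $(D_1)$. Relative to $(D_2)$, each product loses at most $Ns\,\omega_1\le Ns\,\Omega\le\delta e$.

If $\delta m<N^2$, then $s=1$. All but at most $N$ customers had an integral greedy vector at $d^*$, equal to their new greedy set. Their cells are single points. Grid therefore examines the heads supplied by $(D_3)$, which are ordered by $(D_1)$.

There are $O(N^2/\delta)$ groups, and hence $O(N^3/\delta)$ intervals. Each deadline vector has $N$ entries. When replacements are tried, there are at most $(m+1)^N2^{N^2}$ of them, with $m<N^2/\delta$. The stated count follows. ∎

We can now state the main theorem.

**Theorem 7.4.** *Let $k<n\le mk$ and $0<\varepsilon<1$. For arbitrary position weights, attention curves and nonnegative relevance scores as in §3, BlockRec returns an EF1 recommendation with exactly $k$ distinct products per customer. Every producer $p$ receives*

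$$E_p>(1-\varepsilon)\frac{mW}{n}-w_1\qquad\text{and}\qquad E_p\ge\frac{1-\varepsilon}{2}\,\mathrm{MMS}>0.$$

*The running time is $2^{O(\varepsilon^{-4})}$ times a polynomial in the input size.*

*Proof.* Lemma 7.4.1 gives customer fairness, Lemmas 7.4.2 and 7.4.3 give producer fairness, and Lemma 7.4.4 gives the running time. ∎

**Lemma 7.4.1.** *Step 3 of BlockRec turns any plan into an EF1 recommendation. Each product keeps the exposure that it received in its block.*

*Proof.* The blocks partition the positions and the products, so each final list is an ordering of $P$.

We argue by induction over the blocks, as in [5]. Eliminating an envy cycle preserves the collection of partial lists and lowers nobody's utility. It therefore preserves EF1 and all exposures.

Now add a block. If $u<v$, then by $(P_1)$ the envy of $u$ towards $v$ does not increase, and the previous deletion still suffices. If $v<u$, then $u$ did not envy $v$ before this block, and the deletion in $(P_2)$ suffices. ∎

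**Lemma 7.4.2.** *Let $J$ have average weight $\bar w>0$ and largest weight $w_{\max}$. In the blocks formed by Split$(J,\varepsilon)$, every product receives exposure greater than $(1-\varepsilon)m\bar w-w_{\max}$. Every Grid block has at most $K^2$ positions.*

*Proof.* Define the *surplus* of a set of positions as the sum of $w_j-\theta'$ over the set. The surplus of $J$ is $|J|\varepsilon\bar w/2$.

We first show that the loop uses all light positions. Suppose one remains. Then all heavy positions were used, and there was at least one.

Every block formed in the loop has surplus less than $\theta'$, since adding the next light position would have made its surplus negative. The last of these blocks, together with the remaining light positions, has negative surplus. Every earlier block has at least $K$ positions. Positions that are neither light nor heavy have negative surplus. The surplus of $J$ is therefore less than $|J|\theta'/K\le|J|\varepsilon\bar w/2$, a contradiction.

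Consequently, each position left for Step 4 has weight at least $\theta$, and its product receives at least $m\theta$.

In a Star block we have $\omega_2<\theta$ and $N\ge K$, so

$$\Omega\ge N\theta'=N\theta+N\varepsilon\bar w/2\ge N\theta+\bar w\ge N\theta+\omega_2.$$

Thus $(R_1)$ applies. In a Grid block, $(R_2)$ gives exposure greater than

$$(1-\varepsilon/2)m\theta'-w_{\max}\ge m\theta-w_{\max}.$$

For the size bound, consider the attempt discarded just before a Grid block is formed. Let $\sigma$ be the surplus of its heavy position. Either fewer than $K-1$ light positions were available, or the first $K-1$ had total surplus less than $-\sigma$.

In the latter case, every subsequent group of $K-1$ light positions also has surplus less than $-\sigma$. The heavy positions of the Grid block have total surplus at most $K\sigma$. In either case the block contains fewer than $K(K-1)$ light positions, and hence at most $K^2$ positions. ∎

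**Lemma 7.4.3.** *The output of BlockRec satisfies both exposure bounds in Theorem 7.4.*

*Proof.* The algorithm maximizes the minimum exposure over its plans, so it suffices to find one plan for each bound. Plan $0$ gives the first bound by Lemma 7.4.2.

For the second, put $t=(1-\varepsilon)\mathrm{MMS}/2$, and let $L$ be the number of positions of weight at least $t$. If $L\ge L^*$, then plan $L^*$ gives every product an impression of weight at least $t$.

Otherwise consider plan $L$. Its $mL$ products in the blocks headed by positions $1,\dots,L$ each receive at least $t$.

In a recommendation attaining the MMS, at least $n'=n-mL$ products never appear in the first $L$ positions. Choose $n'$ of them. In each list they occupy distinct positions after $L$, so

$$n'\cdot\mathrm{MMS}\le m\sum_{j=L+1}^{L+n'}w_j.$$

The positions passed to Split therefore have average weight at least $\mathrm{MMS}/m$, and largest weight $w_{L+1}<t$. By Lemma 7.4.2, each of the other $n'$ products receives more than $(1-\varepsilon)\mathrm{MMS}-t=t$. ∎

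**Lemma 7.4.4.** *BlockRec runs in time $2^{O(\varepsilon^{-4})}$ times a polynomial in the input size.*

*Proof.* There are at most $k+1$ plans, each with at most $n$ blocks. Split, Quota and Star take polynomial time. Eliminating a cycle reduces the number of envy edges, so at most $m^2$ eliminations precede each block.

In Grid, the minimum in (4) is attained at $0$ or at a deadline. Computing and testing one system of heads therefore takes polynomial time. Finally, $(R_2)$ with $N\le K^2$ and $\delta=\varepsilon/2$ bounds the number of systems by $2^{O(\varepsilon^{-4})}$. ∎

The fixed point in Proposition 7.2 is used only in the analysis. The algorithm never computes it.

**Corollary 7.5.** *Under uniform attention and for every fixed $\alpha\in(0,1)$, one can compute in polynomial time an EF1 recommendation in which every producer receives at least $\max\{1,\lfloor\alpha mk/n\rfloor\}$ impressions. The running time remains polynomial for $1-\alpha=\Theta((\log mn)^{-1/4})$.*

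*Proof.* Apply Theorem 7.4 with $\varepsilon=1-\alpha$. Each $E_p$ is a positive integer greater than $\alpha mk/n-1$. ∎

We close with two variants that need no enumeration. The first suits lists that are short relative to the catalogue. Under uniform attention, the second gives the conclusions of the FairRec theorem with $n-k+1$ producers in place of $n-k$.

**Proposition 7.6.** *Under arbitrary position bias, each of the following can be achieved together with EF1 in polynomial time.*

- *(a) If $n>2k$, every producer receives more than $(1-2k/n)\,mW/n-w_1$.*
- *(b) Every producer receives positive exposure, and at least $n-k+1$ receive more than $mW/n-w_1$.*

*Proof.* By Lemma 7.4.1, it suffices to give suitable plans.

(a) Put $\theta=(1-2k/n)W/n$, and measure surplus relative to $\theta$. At most $k$ positions have weight at least $\theta$. Start a block at each of them. Add positions of weight below $\theta$ as long as the surplus after the addition is at least $\theta$.

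If a position were left over, every block would have surplus less than $2\theta$. The total surplus would then be less than $2k\theta$, whereas it equals $2kW/n$. So all positions are used. A block with one position gives exposure at least $m\theta$, and every other block satisfies the hypotheses of $(R_1)$.

(b) Put $e=mW/n$. For $j\le k$, let $q_j=\lfloor e/w_j\rfloor$ if $w_1\le e$, and let $q_j=1$ otherwise. In both cases,

$$q_j\ge1,\qquad q_1\le m,\qquad q_jw_j>e-w_1,\qquad\sum_jm/q_j\ge n.$$

We can therefore choose positive integers $n_j$ summing to $n$, with $n_1\le\lfloor m/q_1\rfloor$ and $n_j\le\lceil m/q_j\rceil$ for $j>1$.

Form a Quota block from position $j$ and $n_j-1$ unshown positions. Give $n_j-1$ of its products quota $q_j$, and give the last product the remaining quota. That remainder is positive, and in the first block it is at least $q_1$. At most $k-1$ products miss the stated bound. ∎

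## 8 Conclusion

EF1 for customers can be combined in polynomial time with an exposure guarantee for every producer, under any position bias. The guarantee is within a factor $1-\varepsilon$ and one impression of an equal share, and it is always at least $(1-\varepsilon)/2$ of the maximin share. Exact maximin shares are incompatible with EF1 in this model.

The results are theoretical. The dependence of the general algorithm on $\varepsilon$ is large, although the variants in Proposition 7.6 avoid it.

We leave two questions open. The first is whether $\varepsilon$ can be removed from the first bound of Theorem 7.4 while keeping polynomial time. The second is the best fraction of the MMS compatible with EF1 under position bias. Letting $\varepsilon\to0$ in Theorem 7.4 shows that it is at least $1/2$, and Theorem 4.1 shows that it is less than $1$.
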